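# FROZEN NEED NOT MEAN FIXED: THE EXACT PRICE OF DRIFT IN ADAPTIVE AUDITING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator is usually frozen before its risk is certified, but its error rates can still move during the audit. We determine how many labels it takes to protect the certificate against this movement. In a stratified audit, suppose that an unsafe evaluator may shift each stratum risk by up to $\rho$, in response to earlier queries, while remaining unsafe. At level $\delta=e^{-b}$, the optimal expected number of labels for certifying a safe risk vector $r$ is
$$\frac1{C(r)}\Big[\,b+\frac12\log b+\frac{d(r)-1}{2}\log(1+b\rho^2)+O(1)\Big],$$
uniformly over $b\ge1$ and $0\le\rho\le1$. Here $C$ is the Chernoff rate, and $d$ is an explicit weighted Laplacian of $C$ that exceeds one whenever there are at least two strata. An auditor that does not know $r$ attains this cost at every interior safe $r$, and no auditor improves on it throughout any open set. Drift of order $b^{-1/2}$ therefore costs a bounded number of labels, and larger drift has an exact logarithmic price. The result also identifies the optimal regret of betting audits. They are optimal under unrestricted drift and strictly suboptimal when the risks are fixed.

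## 1 INTRODUCTION

Between March and June 2023, the accuracy of the hosted GPT-4 service on a primality task fell from 84% to 51% (Chen et al., 2024). A user who had frozen every prompt and aggregation weight would still have seen the error rate change. Caches, retrieval indexes, and shared agent memory allow similar changes within a single audit. Through them, errors on later items can depend on what was audited earlier.

Anonymous (2026) certify multi-LLM evaluators with a fit–freeze–audit procedure called GAVEL. They assume fixed stratum risks, bound the expected label count below by $\log(1/\delta)/C(r)$, and attain that rate almost surely by betting. Their validity proof, however, goes through unchanged when the risks move arbitrarily within the unsafe set. GAVEL thus provides protection against drift that its assumptions do not call for. The first-order rate cannot tell whether this protection has a cost, or whether freezing the evaluator more firmly would save labels.

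**Research question.** *How frozen must a frozen evaluator be, and how many verified labels does each further amount of permitted drift cost?*

Our contributions are:

1. **An exact drift law.** With $b=\log(1/\delta)$, the optimal cost under drift of size $\rho$ satisfies
$$C(r)\,\mathbb E_r\tau=b+\tfrac12\log b+\tfrac{d(r)-1}{2}\log(1+b\rho^2)+O(1).\tag{1}$$
We give $d(r)$ in closed form and prove that $d(r)>1$.
2. **A least favorable drifting evaluator.** One environment proves the lower bound against every sampling and stopping rule. It follows the least favorable risk vector of the current posterior mean, with a small correction that cancels the value of exploration.
3. **A matching auditor.** A two-stage evidence process attains (1). Its second stage alone is an optimal GAVEL design, with expected log-evidence regret $\frac{d(r)}2\log t+O(1)$.

## 2 RELATED WORK

**Controlled sensing.** The first-order theory goes back to Chernoff (1959); see Garivier & Kaufmann (2016) and the general treatment of Degenne & Serré (2026). The equal-KL solution for a half-space appears in Juneja & Krishnasamy (2019) and, for aggregate risk, in Anonymous (2026). Keener (1984) and Lalley & Lorden (1986) study second-order design with finitely many hypotheses. The baseline term $\frac12\log b$ is familiar from Pollak's (1978) analysis of a single stream. Our subject is the drift term in (1).

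**Testing against changing sources.** For convex hypotheses, an adaptive adversary does not change the first-order error exponents (Brandão et al., 2020). When the tester controls the inputs, randomization matters (Modak et al., 2023). Ramdas et al. (2022) show that test supermartingales remain valid under predictable switching among nulls, and that this can make them weaker than general e-processes. We quantify that loss as a function of the size of the permitted changes.

**Growth of betting evidence.** Betting has been combined with active or stratified sampling by Xu et al. (2024), Spertus et al. (2024), and Hsu & Shekhar (2026). The closest antecedent of our coefficient is in Hao & Grünwald (2024). For passive exponential-family data at a fixed sample size, they show that a sequential plug-in e-variable can trail the optimal e-variable by a trace-type multiple of $\log n$. They compare particular constructions. Our lower bound covers all procedures, includes the cost of learning the allocation, and holds at every intermediate amount of drift. Its proof adapts the matrix-weighted van Trees argument of Gill & Levit (1995).

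## 3 PROBLEM SETUP: STRATA, DRIFT, AND VALID CERTIFICATES

Fix $K\ge2$ strata with known positive prevalences $\pi$, and a target $\alpha\in(0,1)$. The interior safe set and the unsafe set are
$$\Theta=\{r\in(0,1)^K:\pi^\top r<\alpha\},\qquad \mathcal H_0=\{q\in[0,1]^K:\pi^\top q\ge\alpha\}.$$

In round $t$, the auditor selects a stratum $J_t$ using a private seed $U$ and the history $(J_s,L_s)_{s<t}$. Simultaneously, the environment selects $q_t\in[0,1]^K$ using an independent seed and the same history. Given both seeds and the history, the loss $L_t$ is Bernoulli with mean $q_{t,J_t}$. The auditor certifies at a stopping time $\tau$, with $\tau=\infty$ if it never certifies. We write $\mathbb E_r$ for the constant environment $q_t\equiv r$.

**Definition 1 (Validity under drift).** *An environment is $\rho$-unsafe if, almost surely, $q_t\in\mathcal H_0$ and $\|q_t-q_1\|_\infty\le\rho$ for every $t$. An auditor is $(\delta,\rho)$-valid if $\mathbb P(\tau<\infty)\le\delta$ in every such environment. For a given sampling rule, a nonnegative function of $U$ and the first $T$ rounds is $\rho$-valid evidence if its mean is at most one in every such environment.*

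The case $\rho=0$ is the frozen model, and $\rho=1$ permits arbitrary drift within $\mathcal H_0$. Throughout, $\rho\in[0,1]$ and $b=\log(1/\delta)\ge1$.

**The Chernoff solution.** For $p\in\Theta$, let $C(p)=\max_w\min_{q\in\mathcal H_0}\sum_kw_k\,\mathrm{kl}(p_k,q_k)$, where $w$ ranges over the simplex and $\mathrm{kl}$ is binary relative entropy. We use Proposition 2 and equation (22) of Anonymous (2026). They give a unique vector $u=u(p)$ with $p_k<u_k<1$, a unique positive optimal allocation $w=w(p)$, and a number $\nu=\nu(p)>0$ such that, for every $k$,
$$\mathrm{kl}(p_k,u_k)=C(p),\qquad\pi^\top u=\alpha,\qquad w_kg_k=\nu\pi_k,\qquad g_k:=\frac{u_k-p_k}{u_k(1-u_k)}.\tag{2}$$
The first two relations determine $(u,C)$, and all these quantities are smooth on $\Theta$. Put
$$v_k=p_k(1-p_k),\qquad\lambda_k=\log\frac{u_k(1-p_k)}{p_k(1-u_k)},$$
$$F_p(k,\ell)=\frac{p_k^\ell(1-p_k)^{1-\ell}}{u_k^\ell(1-u_k)^{1-\ell}}=1+g_k(u_k-\ell).\tag{3}$$

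**Betting audits.** A GAVEL design uses the past to choose a positive allocation $w_t$, a reference vector $m_t$, and a stake $s_t\ge0$. It draws $J_t\sim w_t$ and multiplies its evidence by the factor
$$1+s_t\Big\{\alpha-\pi^\top m_t+\frac{\pi_{J_t}}{w_{t,J_t}}(m_{t,J_t}-L_t)\Big\},$$
which is required to be nonnegative. The conditional mean of this factor is $1+s_t(\alpha-\pi^\top q_t)$. By Ville's inequality, certifying when the evidence reaches $1/\delta$ is $(\delta,1)$-valid. The choice $(w_t,m_t,s_t)=(w(p),u(p),\nu(p))$ gives the factor $F_p$.

## 4 THE DRIFT DIMENSION

This section computes the coefficient in (1). Let $H=\nabla^2C$ and define
$$d(r)=\sum_{k=1}^K\frac{v_k(r)}{w_k(r)}H_{kk}(r).\tag{4}$$
After $t$ optimally allocated labels, the estimate of $r_k$ has variance about $v_k/(tw_k)$. Betting on that estimate loses about $d(r)/(2t)$ in expected log evidence per round.

**Proposition 1 (Closed form and strict excess).** *The matrix $H$ is positive definite on $\Theta$. With all quantities evaluated at $r$ and $\theta_k=1-v_k\lambda_k/(u_k-r_k)$,*
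$$d=\sum_k\big[(1-w_k)v_k\lambda_k^2+\theta_k^2+2w_k\theta_k(1-\theta_k)\big]+\Big(\sum_kw_kv_k\lambda_k^2\Big)\Big(\sum_k\frac{w_kv_k}{(u_k-r_k)^2}\Big).\tag{5}$$
*Moreover, $d\ge1+\sum_k(1-w_k)v_k\lambda_k^2>1$.*

For $x\ge1$, write
$$\Psi_\rho(r,x)=\tfrac12\log x+\tfrac{d(r)-1}2\log(1+x\rho^2).\tag{6}$$

## 5 WHY DRIFT COSTS LABELS

An auditor that always bets with $F_r$ has $C(r)\mathbb E_r\tau\le b+O(1)$ at that particular $r$. A second-order lower bound must therefore range over risk vectors. Call a $C^1$ density $\varphi$ *regular* if it has compact support in $\Theta$ and $\int\|\nabla\log\varphi\|^3\varphi<\infty$. Every open subset of $\Theta$ supports such a density.

**Theorem 1 (Lower bound under drift).** *For each regular $\varphi$ there is a constant $\kappa$, depending only on $(\varphi,\pi,\alpha)$, such that every $(\delta,\rho)$-valid auditor satisfies*
$$\int\big\{C(r)\mathbb E_r\tau-b-\Psi_\rho(r,b)\big\}\varphi(r)\,dr\ge-\kappa.\tag{7}$$
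*For every $T\ge1$ and every sampling rule, any $\rho$-valid evidence $\mathcal E$ at horizon $T$ satisfies*
$$\int\big\{TC(r)-\mathbb E_r\log\mathcal E-\Psi_\rho(r,T)\big\}\varphi(r)\,dr\ge-\kappa.\tag{8}$$

The proof separates two time scales. Before round $n\asymp\rho^{-2}$, the drift is smaller than the sampling error. The auditor then pays for learning only the scalar $C(r)$, at total cost $\frac12\log n$. After round $n$, the environment can follow the fluctuations of the estimated least favorable vector, and the cost becomes $d(r)/(2t)$ per round.

Drift is much more expensive if the environment can foresee the next query.

**Proposition 2 (Predictable schedules).** *For each $r\in\Theta$ there is $c>0$ with the following property. If a $(\delta,\rho)$-valid auditor chooses $J_t$ as a function of the history alone, then $C(r)\mathbb E_r\tau\ge(1+c\rho)b$.*

At $\rho=b^{-1/2}$, deterministic tracking thus needs at least of order $\sqrt b$ extra labels. The randomized auditor below pays $O(1)$ for the same drift.

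## 6 MIX, THEN BET: AN AUDITOR ATTAINING THE BOUND

**Sampling.** Let $\hat r_t$ be the vector of empirical stratum risks after $t$ rounds, with zero entries for unsampled strata. Define $\omega(p)=\min_k\min\{w_k(p),p_k,1-u_k(p)\}$. Set $p_t=\hat r_{t-1}$ if this vector lies in $\Theta$ and $\omega(\hat r_{t-1})\ge t^{-1/4}$. Otherwise set $p_t=(\alpha/2)\mathbf 1$. Draw $J_t\sim w_t:=w(p_t)$ with fresh randomness. The plug-in betting evidence is
$$\mathcal E_t^{\rm bet}=\prod_{s\le t}F_{p_s}(J_s,L_s).$$

**Evidence.** Choose an integer $n\ge1$ with $n\rho^2\le1$, and put $\bar C=-\log(1-\alpha)$. The coordinates $\Phi(p)=(u_1(p),\dots,u_{K-1}(p),C(p))$ define a finite grid
$$\mathcal N_n=\{p\in\Theta:\sqrt n\,\Phi(p)\in\mathbb Z^K\}.$$
At a grid point $p$, define the constants
$$\sigma_k=\frac{v_k}{u_k(1-u_k)},\qquad B=\max_k(g_k+\sigma_k),\qquad\epsilon=\tfrac12\min\{1,\min_kw_k\sigma_k\}.$$
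With $\mathbf e_k$ the $k$th unit vector, define the statistics
$$A=\frac1{\sqrt n}\sum_{t\le n}\|w_t-w(p)\|_1,\qquad S=\frac1{\sqrt n}\Big\|\sum_{t\le n}\mathbf e_{J_t}(L_t-p_{J_t})\Big\|_2,$$
$$\mathrm{pen}(p)=\frac{\{\sqrt K+S+B(1+A)\}^2}{2\epsilon^2}.\tag{9}$$
The evidence at round $n$ is
$$\mathcal E_n=\frac12\mathcal E_n^{\rm bet}+\frac1{2\cdot3^{K-1}\bar C\sqrt n}\sum_{p\in\mathcal N_n}e^{-\mathrm{pen}(p)}\prod_{t\le n}F_p(J_t,L_t).\tag{10}$$
For $t>n$, set $\mathcal E_t=\mathcal E_{t-1}F_{p_t}(J_t,L_t)$. Certify at $\tau=\inf\{t\ge n:\mathcal E_t\ge1/\delta\}$.

The grid has order $n^{K/2}$ points, each with weight of order $n^{-1/2}$, so the total weight diverges. The sum remains valid because, in any one unsafe environment, only points with $u(p)$ within order $n^{-1/2}$ of $q_1$ contribute appreciably to its mean.

**Theorem 2 (Validity and matching cost).** *This auditor is $(\delta,\rho)$-valid, and $\mathcal E_T$ is $\rho$-valid evidence for every $T\ge n$. For each compact $\mathcal K\subset\Theta$ there is a constant $\kappa$, depending only on $(\mathcal K,\pi,\alpha)$, such that the following hold for all $r\in\mathcal K$. With $n=\max\{1,\lfloor\min(b/\bar C,\rho^{-2})\rfloor\}$,*
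$$C(r)\mathbb E_r\tau\le b+\Psi_\rho(r,b)+\kappa.\tag{11}$$
*With $n=\lfloor\min(T,\rho^{-2})\rfloor$,*
$$TC(r)-\mathbb E_r\log\mathcal E_T\le\Psi_\rho(r,T)+\kappa.\tag{12}$$

Theorems 1 and 2 together give the precise meaning of (1).

**Corollary 1 (Exact drift law).** *For each closed ball $\mathcal K\subset\Theta$ of positive radius,*
$$\inf_{(\delta,\rho)\text{-valid auditors}}\ \sup_{r\in\mathcal K}\big\{C(r)\mathbb E_r\tau-b-\Psi_\rho(r,b)\big\}$$
*is bounded above and below, uniformly in $b\ge1$ and $\rho\in[0,1]$.*

**Corollary 2 (The best betting audit).** *The design $\mathcal E^{\rm bet}$ and its first crossing time of $1/\delta$ satisfy, locally uniformly in $r$,*
$$TC(r)-\mathbb E_r\log\mathcal E_T^{\rm bet}\le\tfrac{d(r)}2\log T+O(1),\qquad C(r)\mathbb E_r\tau\le b+\tfrac{d(r)}2\log b+O(1).$$
*Averaged over any regular $\varphi$, every GAVEL design satisfies the reverse inequalities.*

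This determines the smallest achievable sum of the allocation loss and the evidence gap isolated in Appendix D.2 of Anonymous (2026). When the risks are fixed, the best betting audit uses $\frac{d(r)-1}{2C(r)}\log b+O(1)$ more labels than necessary.

## 7 EXAMPLES: CANONICAL AND HOMOGENEOUS RISKS

**The canonical law.** The main example of Anonymous (2026) has $\pi=(0.40,0.10,0.05,0.45)$, $r=(0.07,0.22,0.11,0.01)$, and $\alpha=0.08$. Solving (2) gives $C\approx0.003779$ and $u\approx(0.0944,0.2574,0.1391,0.0213)$. Formula (5) gives $d\approx1.11$. In labels, the coefficients of $b$, $\log b$, and $\log(1+b\rho^2)$ are about $265$, $132$, and $14$.

**Homogeneous risks.** If every $r_k$ equals $r_0<\alpha$, then $u_k=\alpha$, and (5) reduces to
$$d=1+(K-1)(v\lambda^2+\theta^2).$$
Each additional stratum adds the same amount, whatever its prevalence. As $r_0\downarrow0$, $d$ tends to $K$.

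Now fix $r_0$ and let $\Delta=\alpha-r_0\downarrow0$. Then $\lambda=\Delta/v-(1-2r_0)\Delta^2/(2v^2)+O(\Delta^3)$ and $2C\sim\Delta^2/v$, so
$$\frac{d-1}{2C}\longrightarrow\frac{K-1}{4r_0(1-r_0)}.$$
The drift coefficient, measured in labels, stays bounded while the other two coefficients diverge.

## 8 DISCUSSION AND LIMITATIONS

**Scope of the drift model.** Validity is required under drift, while cost is measured at a fixed safe risk vector. The environment may react to the audit history. We do not determine the sharp cost when drift is chosen in advance or is limited in speed.

**Finite budgets.** The remainders depend on $K$ and need not be uniform near the boundary of $\Theta$. The penalty (9) is conservative, and the grid is large. The first stage establishes attainability and is not proposed as an improvement at ordinary confidence levels. The numbers in Section 7 evaluate formulas; we report no simulations.

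## 9 CONCLUSION

Up to a bounded number of labels, an evaluator is as cheap to certify as a perfectly frozen one exactly when its permitted drift is $O(1/\sqrt{\log(1/\delta)})$. Beyond that scale, the curvature of the Chernoff rate sets a logarithmic price. Every betting audit pays the price of unrestricted drift, and the plug-in Chernoff design pays no more.

## A GEOMETRY OF THE CHERNOFF RATE

The positive constants $c$ and $\kappa$ may change between lines. They depend only on $\pi$, $\alpha$, a compact convex set $\mathcal K\subset\Theta$, and, in Appendix B, the density $\varphi$. They never depend on $\delta,\rho,n,t$, or $T$. Since $\Theta$ is convex, any compact subset may be replaced by its convex hull. Write
$$D(r,p)=C(r)-C(p)-\nabla C(p)^\top(r-p).$$

### A.1 Proof of Proposition 1

**Step 1. Differentiate the equal-KL equations.** Let dots denote derivatives along the line $r+sy$ at $s=0$. By (2), $\sum_kw_kg_k\dot u_k=\sum_kw_kg_k\ddot u_k=0$. Differentiating $\mathrm{kl}(r_k,u_k)=C$ once and twice gives
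$$\dot C=g_k\dot u_k-\lambda_ky_k,\qquad\ddot C=g_k\ddot u_k+(g_k\dot u_k)^2+v_k\Big(\frac{y_k}{v_k}-\frac{\dot u_k}{u_k(1-u_k)}\Big)^2.$$
Averaging both identities with weights $w_k$ yields $\partial_kC=-w_k\lambda_k$ and
$$y^\top Hy=\sum_kw_k\Big[x_k^2+v_k\Big(\frac{y_k}{v_k}-\frac{x_k}{u_k-r_k}\Big)^2\Big],\qquad x_k=\lambda_ky_k-\sum_jw_j\lambda_jy_j.\tag{13}$$
This vanishes only when $x=y=0$, so $H$ is positive definite.

**Step 2. Compute the trace.** For $y=\mathbf e_k$, we have $x_j=\lambda_k(\mathbf 1\{j=k\}-w_k)$. Substitution in (13) gives
$$\frac{v_k}{w_k}H_{kk}=(1-w_k)v_k\lambda_k^2+\theta_k^2+2w_k\theta_k(1-\theta_k)+w_kv_k\lambda_k^2\sum_j\frac{w_jv_j}{(u_j-r_j)^2}.$$
Summing over $k$ proves (5).

**Step 3. Bound the excess.** Put $\bar\theta=\sum_kw_k\theta_k$. By Cauchy–Schwarz, the final product in (5) is at least $(1-\bar\theta)^2$. Hence
$$d-1-\sum_k(1-w_k)v_k\lambda_k^2\ge\sum_k(1-2w_k)\theta_k^2+\bar\theta^2=\|\Pi\,\mathrm{diag}(\theta)\,\Pi\|_F^2\ge0,$$
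where $\Pi=I-\sqrt w\sqrt w^\top$ is an orthogonal projection. □

### A.2 Three consequences

**Lemma 1.** *(a) The map $\Phi$ is a diffeomorphism from $\Theta$ onto an open subset of $(0,1)^{K-1}\times(0,\bar C)$.*

*(b) If $r,p\in\Theta$, $J\sim w'$, and $L\sim\mathrm{Bernoulli}(r_J)$, then*
$$\mathbb E\log F_p(J,L)=C(r)-D(r,p)-\sum_k\{w_k'-w_k(p)\}\lambda_k(p)(r_k-p_k).\tag{14}$$

*(c) For $r,p\in\mathcal K$ and $y\in\mathbb R^K$, we have $D(r,p)\ge c\|r-p\|^2$ and*
$$D(r,p)\ge y^\top(p-r)-\tfrac12y^\top H(r)^{-1}y-\kappa\|y\|^3.\tag{15}$$

*Proof.* (a) The constraint $\pi^\top u=\alpha$ recovers $u_K$. The equation $\mathrm{kl}(p_k,u_k)=z$ has a root in $(0,u_k)$ exactly when $0<z<-\log(1-u_k)$. That root is unique and smooth in $(u_k,z)$. These conditions, together with $u\in(0,1)^K$, are open. They imply $z<\bar C$ because $\min_ku_k\le\alpha$.

(b) Given $J=k$, the mean is $C(p)-\lambda_k(p)(r_k-p_k)$. Average over $k$ and use $\partial_kC=-w_k\lambda_k$.

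(c) The first bound follows from positive definiteness and compactness. If $\|p-r\|\ge\|y\|/c$, it gives $D(r,p)\ge y^\top(p-r)$. Otherwise Taylor's theorem gives $D(r,p)\ge\frac12(p-r)^\top H(r)(p-r)-\kappa\|y\|^3$, and completing the square proves (15). □

## B PROOFS OF THE LOWER BOUNDS

We use a standard change of measure. Suppose two laws $P,Q$ of an audit record differ only in the conditional means of the losses. Let these means be $x_t$ and $x_t'$, and suppose they lie in a compact subinterval of $(0,1)$. If $\mathbb E_P\tau<\infty$ and $Q(\tau<\infty)\le\delta$, then
$$b\le\mathbb E_P\sum_{t\le\tau}\mathrm{kl}(x_t,x_t').\tag{16}$$
Indeed, the log-likelihood ratio $\Lambda_t$ satisfies $\delta\ge\mathbb E_Pe^{-\Lambda_\tau}\ge e^{-\mathbb E_P\Lambda_\tau}$. Its increments are bounded, so optional stopping identifies $\mathbb E_P\Lambda_\tau$ with the right side of (16). Likewise, if a statistic $\mathcal E\ge0$ of the first $T$ rounds has $\mathbb E_Q\mathcal E\le1$, Jensen's inequality gives
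$$\mathbb E_P\log\mathcal E\le\mathbb E_P\sum_{t\le T}\mathrm{kl}(x_t,x_t').\tag{17}$$

### B.1 A least favorable environment

Let $\mathcal K$ be the convex hull of the support of $\varphi$. Fix an integer $T\ge1$ and a sufficiently large constant $a\ge1$, depending only on $(\varphi,\pi,\alpha)$. If $T\rho^2\ge a^2$, put $n=\lceil a^2/\rho^2\rceil$ and $h=n^{-1/2}$. Otherwise put $n=T$ and $h=0$. In both cases,
$$n\le T,\qquad nh^2\le1,\qquad ah\le\rho,\qquad n\asymp\frac T{1+T\rho^2}.\tag{18}$$

**The safe law $P$.** Draw $R\sim\varphi$ and run the auditor on the constant risk vector $R$. After it stops, continue by sampling stratum 1. Independently draw $\xi,\xi'$ with density $\psi(x)\propto\prod_k(1-x_k^2)_+^3$. This density is $C^1$, and its score has a finite third moment. Define two auxiliary observations, hidden from the auditor:
$$Z=u(R)+h\xi,\qquad Z'=R+h\xi'.$$
Let $\mathcal G_t$ be generated by $U$, $Z$, and the history before round $t$, together with $Z'$ when $t>n$. Both $J_t$ and $\{\tau\ge t\}$ are $\mathcal G_t$-measurable. Put $\bar r_t=\mathbb E[R\mid\mathcal G_t]\in\mathcal K$, so that $L_t$ has conditional mean $\bar r_{t,J_t}$. Unmarked expectations in this appendix are under $P$.

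**The unsafe law $Q$.** Define smooth functions on $\Theta$, and deterministic weights, by
$$\gamma_k=\frac{v_kH_{kk}}{w_k^2}-d,\qquad\zeta_k=\frac{\gamma_k}{g_k},\qquad\eta_t=\sum_{s=t+1}^T\frac1{2s^2}\le\frac1{2t}.$$
By (2) and (4), $\pi^\top\zeta=\nu^{-1}\sum_kw_k\gamma_k=0$. Set
$$q_t=\begin{cases}\mathbb E[u(R)\mid\mathcal G_t],&t\le n,\\ u(\bar r_t)-\eta_t\zeta(\bar r_t),&t>n.\end{cases}\tag{19}$$

The posterior of $R$ is its law given the available auxiliary observations, reweighted by the Bernoulli likelihood of the history. It does not otherwise involve $U$. An environment can therefore draw $Z$ from its $P$-marginal, draw $Z'$ after round $n$ from its $P$-conditional law given $Z$ and the history, and play (19). Call the resulting law $Q$. In the filtration $(\mathcal G_t)$, it differs from $P$ only in the conditional means of the losses.

Every $q_t$ satisfies $\pi^\top q_t=\alpha$. For $t\le n$, we have $\|q_t-Z\|_\infty\le h$. For $t>n$, we have $\|\bar r_t-R\|_\infty\le2h$ and $\eta_t\le h$, so $\|q_t-Z\|_\infty\le\kappa h$ with $\kappa$ independent of $a$. For large $a$, (18) gives $\|q_t-q_1\|_\infty\le\rho$ and places all $q_t$ in a compact subset of $(0,1)^K$. These statements hold $P$-almost surely, and hence $Q$-almost surely, since the laws are equivalent on each $\mathcal G_t$. Thus the environment is $\rho$-unsafe.

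Define the bounded random variable
$$\Gamma_t=\mathbb E[C(R)\mid\mathcal G_t]-\mathrm{kl}(\bar r_{t,J_t},q_{t,J_t}).$$
It measures how far the information in round $t$ falls short of the Chernoff rate.

### B.2 Early rounds

**Lemma 2.** $\sum_{t\le n}\mathbb E\Gamma_t\ge\frac12\log n-\kappa$.

*Proof.* **Step 1. Compare with mutual information.** Write $k=J_t$, and let $i_t=\mathbb E\,\mathrm{kl}(R_k,\bar r_{t,k})=I(R;L_t\mid\mathcal G_t)$. Since $C(R)=\mathrm{kl}(R_k,u_k(R))$,
$$\Gamma_t=\mathbb E[\mathrm{kl}(R_k,\bar r_{t,k})\mid\mathcal G_t]+\mathbb E[\mathrm{kl}(R_k,u_k(R))-\mathrm{kl}(R_k,q_{t,k})\mid\mathcal G_t].$$
Use convexity of $\mathrm{kl}$ in its second argument and the identity $q_{t,k}=\mathbb E[u_k(R)\mid\mathcal G_t]$. The second term is then at least
$$\frac{\mathbb E[(\bar r_{t,k}-R_k)(u_k(R)-q_{t,k})\mid\mathcal G_t]}{q_{t,k}(1-q_{t,k})}.$$
Here $|u_k(R)-q_{t,k}|\le2h$. Pinsker's inequality, the arithmetic–geometric mean inequality, and $nh^2\le1$ give
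$$\mathbb E\Gamma_t\ge i_t-\kappa h\sqrt{i_t}\ge\big(1-\sqrt{t/n}\big)i_t-\frac\kappa{\sqrt{nt}}.\tag{20}$$

**Step 2. Show that every sampling rule learns $C(R)$.** By round $t\le n$, some stratum $j$ has been sampled at least $\lceil t/K\rceil$ times. Let $\tilde r_j$ average its first $\lceil t/K\rceil$ losses. Represent each stratum's losses as an i.i.d. sequence given $R$. Summing over the possible values of $j$ gives $\mathbb E(\tilde r_j-R_j)^2\le K^2/(4t)$.

Clip $\tilde r_j$ and $Z_j$ to a compact subinterval of $(0,1)$ containing all coordinates of $\mathcal K$ and $u(\mathcal K)$. By (2), $\mathrm{kl}(\tilde r_j,Z_j)$ then estimates $C(R)$ with mean squared error at most $\kappa(t^{-1}+h^2)\le2\kappa/t$.

Write $\mathrm{Ent}$ for differential entropy. By Lemma 1(a), $\Phi(R)$ has a bounded density with bounded support. Hence $\mathrm{Ent}(C(R)\mid Z)\ge\mathrm{Ent}(C(R)\mid u(R))\ge-\kappa$. The Gaussian maximum-entropy bound now yields
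$$I_t:=\sum_{s\le t}i_s\ge\mathrm{Ent}(C(R)\mid Z)-\mathrm{Ent}(C(R)\mid U,Z,L_{1:t})\ge\tfrac12\log(t+1)-\kappa.$$
This also holds at $t=0$.

**Step 3. Sum by parts.** The last terms in (20) have bounded sum over $t\le n$, and
$$\sum_{t\le n}\big(1-\sqrt{t/n}\big)i_t=\int_0^1I_{\lfloor nx^2\rfloor}\,dx\ge\int_0^1\tfrac12\log(nx^2)\,dx-\kappa=\tfrac12\log n-1-\kappa.\qquad\square$$

### B.3 Late rounds

**Lemma 3.** *With $\bar d=\mathbb E\,d(R)$, we have $\sum_{t=n+1}^T\mathbb E\Gamma_t\ge\frac{\bar d}2\log(T/n)-\kappa$. Also, $\Gamma_t\ge0$ for $t>T$.*

*Proof.* For $t>T$, we have $\eta_t=0$, so (2) gives $\Gamma_t=\mathbb E[D(R,\bar r_t)\mid\mathcal G_t]\ge0$. For the sum, assume $n<T$, so that $h=n^{-1/2}$ and $n\ge a^2$. Fix $n<t\le T$. Put $G_s=\mathbb E\gamma_{J_s}(R)$, which is bounded uniformly in $s$.

**Step 1. Expand the correction.** By (2) and Taylor's theorem, for every $k$,
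$$\mathrm{kl}(\bar r_{t,k},q_{t,k})\le C(\bar r_t)-\eta_t\gamma_k(\bar r_t)+\kappa\eta_t^2.$$
A second-order expansion of $\gamma_k$ about the posterior mean, with Lemma 1(c), gives
$$\big|\mathbb E[\gamma_k(R)\mid\mathcal G_t]-\gamma_k(\bar r_t)\big|\le\kappa\,\mathbb E[D(R,\bar r_t)\mid\mathcal G_t].$$
Consequently,
$$\mathbb E\Gamma_t\ge(1-\kappa\eta_t)\,\mathbb ED(R,\bar r_t)+\eta_tG_t-\kappa\eta_t^2.\tag{21}$$
This $\kappa$ does not depend on $a$, so we may take $a$ large enough that $\kappa\eta_t\le1$.

**Step 2. Bound the estimation loss.** Given $U$, regard the joint density of $(R,Z,Z',L_{1:t-1})$ as a function of the value $r$ of $R$:
$$f(r)=\varphi(r)\,h^{-2K}\psi\Big(\frac{Z-u(r)}h\Big)\psi\Big(\frac{Z'-r}h\Big)\prod_{s<t}r_{J_s}^{L_s}(1-r_{J_s})^{1-L_s}.$$
It is $C^1$ with compact support. Let $\mathsf M=H\,\mathrm{diag}(v_k/w_k)$, whose trace is $d$. Define the random vector $y$ by
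$$y_i=\frac1{t\,f(R)}\sum_j\partial_j(\mathsf M_{ij}f)(R).$$
Since $\bar r_t$ is a function of the observations, integration by parts in $r$ gives
$$\mathbb E[y^\top(\bar r_t-R)]=\bar d/t.$$

The product rule gives $ty=\mathsf M(R)V+W$, where
$$V_k=\frac1{v_k(R)}\sum_{s<t}\mathbf 1\{J_s=k\}(L_s-R_k).$$
The remainder $W$ collects the derivatives of $\mathsf M$, $\varphi$, and the two $\psi$ factors. It is a function of $(R,\xi,\xi')$ and satisfies $\|W\|_{L^3}\le\kappa/h=\kappa\sqrt n$.

Given $(R,\xi,\xi')$, the coordinates of $V$ are orthogonal centered martingales with bounded increments. The conditional variance of $V_k$ is the conditional expected number of draws from stratum $k$, divided by $v_k(R)$. In particular, the cross term between $V$ and $W$ has mean zero. The $k$th diagonal entry of $\mathsf M^\top H^{-1}\mathsf M$ is $v_k^2H_{kk}/w_k^2=v_k(d+\gamma_k)$. Therefore
$$t^2\,\mathbb E[y^\top H(R)^{-1}y]\le\sum_{s<t}(\bar d+G_s)+\kappa n,\qquad\mathbb E\|y\|^3\le\kappa t^{-3/2}.$$
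Apply (15) pointwise with $(r,p)=(R,\bar r_t)$ and take expectations:
$$\mathbb ED(R,\bar r_t)\ge\frac{\bar d}{2t}-\frac1{2t^2}\sum_{n<s<t}G_s-\kappa\Big(\frac n{t^2}+t^{-3/2}\Big).\tag{22}$$

**Step 3. Cancel the dependence on the sampling rule.** The right side of (22) has absolute value $O(1/t)$. Substituting it in (21), the factor $1-\kappa\eta_t$ therefore costs only $O(t^{-2})$. All error terms have bounded sum over $t>n$. By the definition of $\eta_s$,
$$\sum_{t=n+1}^T\frac1{2t^2}\sum_{n<s<t}G_s=\sum_{s=n+1}^T\eta_sG_s,$$
so the terms involving $G$ cancel exactly. What remains is $\sum_{t=n+1}^T\bar d/(2t)-O(1)$. □

### B.4 Proof of Theorem 1

Lemmas 2 and 3, with (18), give
$$\sum_{t\le T}\mathbb E\Gamma_t\ge\tfrac12\log T+\tfrac{\bar d-1}2\log(T/n)-O(1)=\mathbb E\Psi_\rho(R,T)-O(1).\tag{23}$$
Combining this with (17) proves (8).

For (7), assume $\mathbb E\tau<\infty$, since otherwise there is nothing to prove. Let $\bar L\ge1$ bound $|\log F_r|$ over $r\in\mathcal K$. If $b<2\bar L$, the subtracted terms in (7) are bounded and the claim is immediate. Otherwise take $T=\lfloor b/(2\bar L)\rfloor$.

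The constant environment $u(r)$ is $\rho$-unsafe, so a change of measure gives $\mathbb P_r(\tau\le T)\le e^{\bar LT}\delta\le e^{-b/2}$. By (16), boundedness of $\Gamma_t$, and its nonnegativity after $T$,
$$\mathbb E[C(R)\tau]-b\ge\mathbb E\sum_{t\le\tau}\Gamma_t\ge\sum_{t\le T}\mathbb E\Gamma_t-\kappa Te^{-b/2}.$$
Since $T\asymp b$, the last term is bounded and $\Psi_\rho(R,T)=\Psi_\rho(R,b)+O(1)$. Now apply (23). □

### B.5 Proof of Proposition 2

Write $u=u(r)$ and $s=\frac\rho2\min_k\min\{u_k-r_k,1-u_k\}$. The environment can compute $J_t$, so it can play
$$q_t=u+s(\pi_{J_t}\mathbf 1-\mathbf e_{J_t}).$$
This vector lies in $(0,1)^K$, has $\pi^\top q_t=\alpha$, and satisfies $\|q_t-q_1\|_\infty\le2s\le\rho$. For $k=J_t$, convexity of $\mathrm{kl}(r_k,\cdot)$ on $[r_k,u_k]$ gives
$$\mathrm{kl}(r_k,q_{t,k})\le C(r)\Big\{1-\frac{s(1-\pi_k)}{u_k-r_k}\Big\}\le C(r)(1-c\rho).$$
Inequality (16) completes the proof. □

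## C PROOFS FOR THE MATCHING AUDITOR

### C.1 Validity

Fix a $\rho$-unsafe environment and condition on its seed. Then $q_1$ is deterministic, and $q_t$ is a function of the history.

**Lemma 4 (Localization).** *For every $p\in\mathcal N_n$,*
$$\mathbb E\Big[e^{-\mathrm{pen}(p)}\prod_{t\le n}F_p(J_t,L_t)\Big]\le\exp\{-\sqrt n\,\|q_1-u(p)\|_1\}.$$

*Proof.* **Step 1. Tilt the factor.** Evaluate $u,w,g,\sigma$ at $p$. Put $\Delta=q_1-u$ and $x=\sqrt n\|\Delta\|_2$, and define
$$\tilde F(k,\ell)=F_p(k,\ell)\{1-\epsilon\Delta_k(\ell-p_k)\}>0.$$
If $L\sim\mathrm{Bernoulli}(q)$, direct calculation gives $\mathbb E[F_p(k,L)(L-p_k)]=\sigma_k(q-u_k)$. The conditional mean of $\tilde F(J_t,L_t)$ given the history is therefore
$$\mu_t=1-\sum_kw_{t,k}(g_k+\epsilon\sigma_k\Delta_k)(q_{t,k}-u_k).$$

**Step 2. Bound the conditional means.** Since $\rho\le n^{-1/2}$, replacing $w_t$ by $w$ changes $\mu_t$ by at most $B\|w_t-w\|_1(x+1)/\sqrt n$. After this replacement, the terms containing $g_k$ contribute $-\nu\pi^\top(q_t-u)\le0$. In the remaining terms, write $q_t-u=\Delta+(q_t-q_1)$ and use $w_k\sigma_k\ge2\epsilon$. They contribute at most $(-2\epsilon^2x^2+Bx)/n$. Thus
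$$\sum_{t\le n}(\mu_t-1)\le-2\epsilon^2x^2+Bx+BA(x+1).$$

**Step 3. Remove the tilt.** The inequality $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$ gives
$$\prod_{t\le n}\tilde F(J_t,L_t)\ge e^{-xS-\epsilon^2x^2}\prod_{t\le n}F_p(J_t,L_t).$$
Because $\mu_te^{1-\mu_t}\le1$, the product $\prod_{t\le n}\tilde F(J_t,L_t)e^{1-\mu_t}$ has mean at most one. With $Y=\sqrt K+S+B(1+A)$, it follows that
$$\mathbb E\Big[\exp\{\sqrt Kx+\epsilon^2x^2-xY-BA\}\prod_{t\le n}F_p(J_t,L_t)\Big]\le1.$$
Now $\epsilon^2x^2-xY\ge-Y^2/(4\epsilon^2)$ and $BA\le Y\le Y^2/(4\epsilon^2)$. The exponent is thus at least $\sqrt Kx-\mathrm{pen}(p)$. Finally, $\sqrt Kx\ge\sqrt n\|\Delta\|_1$. □

On the grid, the last coordinate of $\Phi$ takes at most $\bar C\sqrt n$ values. Also, $\sum_{j\in\mathbb Z}e^{-|j-y|}\le3$ for every real $y$. By Lemma 4, the sum in (10) has mean at most $3^{K-1}\bar C\sqrt n$. Hence $\mathbb E\,\mathcal E_n\le1$. Each later factor has conditional mean at most one, so $(\mathcal E_t)_{t\ge n}$ is a nonnegative supermartingale. This and Ville's inequality prove both validity claims of Theorem 2.

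### C.2 Accuracy of the plug-in design

From now on, losses have constant risk $r\in\mathcal K$. Put $D_t=D(r,p_t)\ge0$ and $F^*=\sup_t\max_{k,\ell}|\log F_{p_t}(k,\ell)|$.

**Lemma 5.** *We have $\|F^*\|_{L^2}\le\kappa$ and, for every $t\ge1$,*
$$\|w_t-w(r)\|_{L^4}\le\frac\kappa{\sqrt t},\qquad\|D_t\|_{L^2}\le\frac\kappa t,\qquad\Big|\mathbb ED_t-\frac{d(r)}{2t}\Big|\le\kappa t^{-3/2}.$$

*Proof.* **Step 1. Control exceptional histories.** Let $N_k(t)$ count the draws from stratum $k$. By construction, $\omega(p_t)\ge ct^{-1/4}$. Hence $|\log F_{p_t}|\le\kappa\log(t+1)$, and (14) gives the same bound for $D_t$.

Azuma's inequality gives $N_k(t)\ge ct^{3/4}$ outside an event of probability $\kappa e^{-c\sqrt t}$. Choose $\epsilon_0>0$ so that the closed $\epsilon_0$-neighborhood of $\mathcal K$ lies in $\Theta$. Hoeffding's inequality and a union bound over sample counts give
$$\mathbb P(\|\hat r_t-r\|>\epsilon_0)\le\kappa e^{-c\sqrt t}.$$
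On that neighborhood, $\omega$ is bounded below. A union bound over rounds in $[t/2,t]$ and a second use of Azuma's inequality show that the event
$$\Omega_t=\{p_{t+1}=\hat r_t,\ \|\hat r_t-r\|\le\epsilon_0,\ \min_kN_k(t)\ge ct\}$$
has $\mathbb P(\Omega_t^c)\le\kappa e^{-c\sqrt t}$. The bound $(F^*)^2\le\kappa+\kappa\sum_t\log^2(t+2)\mathbf 1_{\Omega_t^c}$ proves the claim about $F^*$. The events $\Omega_t^c$ are negligible in every moment below.

**Step 2. Linearize the estimate.** Let $M_k(t)=\sum_{s\le t}\mathbf 1\{J_s=k\}(L_s-r_k)$. For every fixed $j$, this martingale has $L^j$ norm $O(\sqrt t)$. On $\Omega_t$, we have $p_{t+1,k}-r_k=M_k(t)/N_k(t)$. Thus $p_t-r$ and $w_t-w(r)$ are $O(t^{-1/2})$ in each $L^j$. It follows that $N_k(t)-tw_k(r)$ is $O(\sqrt t)$ in each $L^j$. By Hölder's inequality,
$$p_{t+1,k}-r_k=\frac{M_k(t)}{t\,w_k(r)}+O_{L^2}(1/t).$$

**Step 3. Expand the loss.** The martingales $M_k$ are orthogonal, and $\mathbb EM_k(t)^2=v_k\mathbb EN_k(t)=tv_kw_k+O(\sqrt t)$, with $v,w$ evaluated at $r$. On $\Omega_t$,
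$$D_{t+1}=\tfrac12(p_{t+1}-r)^\top H(r)(p_{t+1}-r)+O(\|p_{t+1}-r\|^3).$$
Taking the first and second moments and using (4) proves the claims about $D_t$. □

### C.3 Proof of the cost bounds in Theorem 2

Abbreviate $C=C(r)$ and $d=d(r)$.

**Step 1. Retain one term.** By Lemma 1(a), there is $n_0=n_0(\mathcal K)$ such that, for $n\ge n_0$, some deterministic $p\in\mathcal N_n$ lies within $\min\{\epsilon_0,\kappa/\sqrt n\}$ of $r$. Let $X_n$ be the logarithm of its weighted term in (10).

At this $p$, both $A$ and $S$ are bounded in $L^4$, by Lemma 5 and the martingale moment bound. Hence $\mathrm{pen}(p)$ is bounded in $L^2$. By (14), the conditional means of $\log F_p(J_t,L_t)$ sum over $t\le n$ to $nC+O(1+A)$. The centered increments are bounded. Therefore
$$\mathbb EX_n\ge nC-\tfrac12\log n-\kappa,\qquad\|X_n-nC\|_{L^2}\le\kappa\sqrt n.\tag{24}$$
For $n<n_0$, take $X_n=\log(\mathcal E_n^{\rm bet}/2)$. This variable is bounded, so (24) still holds.

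**Step 2. Add the betting rounds.** Put $X_t=X_n+\sum_{s=n+1}^t\log F_{p_s}(J_s,L_s)$, so that $X_t\le\log\mathcal E_t$. By (14), increment $s$ has conditional mean $C-D_s$. Lemma 5 gives, for all $t\ge n$,
$$\mathbb EX_t\ge tC-\tfrac12\log n-\tfrac d2\log(t/n)-\kappa,\qquad\|X_t-tC\|_{L^2}\le\kappa\sqrt t.\tag{25}$$
Taking $t=T$ and $n\asymp T/(1+T\rho^2)$ proves (12).

**Step 3. Control the stopped loss.** Take $n$ as in (11), and let $\bar\tau=\inf\{t\ge n:X_t\ge b\}\ge\tau$. Put $T_0=n+\lceil2b/C\rceil\asymp b$. For $t\ge T_0$, Chebyshev's inequality and (25) give $\mathbb P(\bar\tau>t)\le\kappa/t$. By Lemma 5 and Cauchy–Schwarz,
$$\mathbb E\sum_{s=n+1}^{\bar\tau}D_s\le\sum_{s=n+1}^{T_0}\mathbb ED_s+\sum_{s>T_0}\|D_s\|_{L^2}\,\mathbb P(\bar\tau\ge s)^{1/2}\le\tfrac d2\log(b/n)+\kappa.$$

**Step 4. Control the overshoot.** For every integer $m\ge n$,
$$X_{\bar\tau\wedge m}\le b+(X_n-b)_++F^*.$$
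If $n=1$, (24) bounds $\mathbb E(X_n-b)_+$. If $n>1$, then $b-nC\ge n(\bar C-C)\ge cn$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$, together with (24), again gives $\mathbb E(X_n-b)_+\le\kappa$.

Optional stopping at $\bar\tau\wedge m$ now yields
$$C\,\mathbb E(\bar\tau\wedge m)=\mathbb EX_{\bar\tau\wedge m}+(nC-\mathbb EX_n)+\mathbb E\sum_{s=n+1}^{\bar\tau\wedge m}D_s\le b+\tfrac12\log n+\tfrac d2\log(b/n)+\kappa.$$
Let $m\to\infty$ and use $n\asymp b/(1+b\rho^2)$. This proves (11). □

### C.4 Proofs of the corollaries

For Corollary 1, apply (11) on the ball, and apply (7) with a regular density supported inside it.

For Corollary 2, repeat Steps 2–4 above with $n=1$ and $X_t=\log\mathcal E_t^{\rm bet}$ to obtain both upper bounds. Every GAVEL design gives $1$-valid evidence and a $(\delta,1)$-valid auditor. Since $\Psi_1(r,x)=\frac{d(r)}2\log x+O(1)$, Theorem 1 gives the reverse inequalities. □
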